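# A Near-Exponential Sample Barrier for Bounding the Generalization of Graph Neural Networks Through Expressivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Geerts, Kim and Wang bound the generalization gap of a graph neural network by the $k$-variance of any encoder that distinguishes at least as many graphs, such as a Weisfeiler–Leman histogram or a vector of homomorphism counts. We ask how much a better choice of this encoder can achieve. We prove a barrier for every graph invariant with values in a Euclidean, $\ell_1$ or discrete space, whatever its expressivity, dimension or computational cost.

For each such encoder and each $\eta>0$, there is a classification task on bounded-degree graphs with at most $n$ vertices on which the bound stays vacuous up to $\exp(n^{1-\eta})$ samples. This holds for every classifier that fits the sample with a margin, even when the Lipschitz constant is estimated on the training set. The task itself is easy: a message-passing network of logarithmic depth and width solves it, and all non-expansive message-passing networks generalize on it uniformly from a constant number of samples. The exponent is optimal up to $\eta$. The barrier persists when the encoder is selected from $\exp(n^{1-\eta})$ candidates, and it is superpolynomial already for two-layer networks.

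## 1 Introduction

The expressivity of graph neural networks (GNNs) is usually analyzed by comparison. A learned model is matched against a fixed combinatorial invariant, such as the Weisfeiler–Leman test (1-WL), that separates every pair of graphs the model can separate. Li et al. (2025) use the same comparison to study generalization. If an encoder $\lambda$ bounds a GNN $\phi$ in distinguishing power, then $\phi=f\circ\lambda$ for some map $f$. The generalization gap is then controlled by $\operatorname{Lip}(f)$ times the cost of matching two samples of one class in the embedding space of $\lambda$. Since $\lambda$ is not trained, this cost is a property of the data alone.

The framework leaves the choice of $\lambda$ open, and the choice matters. Li et al. observe that adding counts of 4-cycles can bring graphs of one class closer together. One could go on to use higher-order tests, reweighted counts, random networks, or an invariant designed for the purpose. Two questions arise. (i) *Is there a bounding encoder that certifies generalization at least when all the networks under study see two tight clusters?* (ii) *If not, how many samples does the best bounding encoder need?*

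**Present work.** We answer the first question negatively, and we determine the exponent in the second for graphs of bounded degree.

- We construct tasks in which each class consists of noisy copies of one graph. Every non-expansive message-passing network is almost constant on each class, and one such network separates the classes (Proposition 4.3).
- For every Euclidean, $\ell_1$ or discrete encoder, almost all of these tasks make the bound vacuous (Theorem 5.1). The two classes give almost the same mass to every ball around a graph of the family, at every scale, up to a factor $5/4$ in the radius.
- On graphs of bounded degree the bound stays vacuous up to $\exp(n^{1-\eta})$ samples, while counting graphs succeeds with $\exp(O(n\log n))$. For networks of fixed depth $L$ we obtain $\exp(\Omega(\log^L n))$ (Section 6).
- A sharper inequality cannot remove the barrier. Some function of $\lambda$ with no larger Lipschitz constant fits the sample and has risk close to $1/2$ (Proposition 5.5).

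## 2 Related work

The margin bound of Chuang et al. (2021) is based on the $k$-variance of Solomon et al. (2022). Li et al. (2025) transfer it to bounding encoders, including the $\mathcal F$-WL histograms of Barceló et al. (2021). Park et al. (2026) give transductive bounds based on optimal transport. Morris et al. (2023) and Franks et al. (2024) relate expressivity to VC dimension and margins. To our knowledge, no earlier result limits all bounding encoders at once.

A second line of work places a pseudometric directly on graphs (Chen et al., 2022; Chuang and Jegelka, 2022; Levie, 2023; Vasileiou et al., 2025; Maskey et al., 2026). Our tasks are easy to certify with the pseudometric induced by the networks, so they separate the two approaches. Nagarajan and Kolter (2019) give examples in which uniform convergence fails. In ours it holds over the networks, and is lost in passing to all Lipschitz functions of $\lambda$.

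The closest technical work concerns metric embeddings. Khot and Naor (2006) use Fourier analysis on the quotient of a cube by a code of large dual distance. Andoni and Krauthgamer (2010) and Andoni et al. (2008) use random noise to obtain communication lower bounds for edit and earth mover distances. Our Fourier estimate follows these papers. Recursive tree constructions give distortion lower bounds for string edit distance (OpenAI, 2026), and the distortion of GNN embeddings is studied by Davidson and Dym (2025) and Sverdlov et al. (2024). Distortion alone does not bound the $k$-variance from below, because a matching between large samples can avoid the stretched pairs. We must control exponentially rare close pairs, at a scale that may depend on the task.

We also borrow the gadgets of Cai et al. (1992), concatenated quantum codes and their decoding by message passing (Knill and Laflamme, 1996; Poulin, 2006), the representation of Laplace kernels by nested random partitions (Balog et al., 2016), and the Rademacher–Menshov dyadic argument (see Lewko and Lewko, 2012). The facts we need about these are proved below.

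## 3 Preliminaries

**Graphs and encoders.** Graphs are finite, simple and undirected, have no isolated vertices, and carry vertex features from a finite alphabet. A *graph encoder* is an isomorphism-invariant map from graphs to a metric space. We write $\lambda\sqsubseteq\phi$ if $\lambda(G)=\lambda(H)$ implies $\phi(G)=\phi(H)$. In that case $\phi=f\circ\lambda$ for a map $f$ on the image of $\lambda$.

We call $\lambda$ an *$\ell_1$-encoder* if every finite subset of its image embeds isometrically in $\ell_1$. Equivalently, on each finite subset its metric has the form
$$d(a,b)=\sum_A w_A\,|\mathbb 1_A(a)-\mathbb 1_A(b)|,\qquad w_A\ge0, \tag{1}$$
where $A$ ranges over subsets. Euclidean spaces of any dimension, Hilbert spaces, $\ell_p$ for $1\le p\le2$, tree metrics and discrete metrics all have this property (Deza and Laurent, 1997). The definition therefore covers WL histograms of every order, homomorphism counts under any normalization, feature maps of graph kernels, and fixed GNNs with Euclidean outputs.

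**Message-passing networks.** A message-passing neural network (MPNN) computes
$$h^{(0)}(v)=\mathsf{emb}(\zeta(v)),\qquad h^{(\ell)}(v)=\mathsf{upd}^{(\ell)}\Big(h^{(\ell-1)}(v),\ \operatorname*{mean}_{u\sim v}h^{(\ell-1)}(u)\Big),$$
where $\zeta(v)$ is the feature of $v$. It then applies a map $\mathsf{readout}$ to the mean of the final states. All states and outputs lie in finite-dimensional normed spaces. The network is *non-expansive* if the image of $\mathsf{emb}$ has diameter at most 1, $\mathsf{readout}$ is 1-Lipschitz, and
$$\|\mathsf{upd}^{(\ell)}(a,b)-\mathsf{upd}^{(\ell)}(a',b')\|\le\tfrac12\big(\|a-a'\|+\|b-b'\|\big).$$
Any such network with Lipschitz layers becomes non-expansive after rescaling its states and output. Depth, width and norms are unrestricted. By induction on the layers, the outputs of a non-expansive MPNN have diameter at most 1.

**The margin bound.** We use two classes, $y\in\{1,2\}$. A *task* is a distribution $\mu$ of labeled graphs, with class-conditional distributions $\mu_1,\mu_2$. A *classifier* is an encoder $\phi$ together with a real score function $g$. Its margin is $g(\phi(G))$ on class 1 and $-g(\phi(G))$ on class 2. The classifier is *non-expansive* if $\phi$ is a non-expansive MPNN and $\operatorname{Lip}(g)\le1$.

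The risk $R_\mu$ is the probability that the margin is at most 0. For a sample $\mathcal S\sim\mu^m$ with $m_y$ graphs in class $y$, the empirical loss $\hat R_{\gamma,\mathcal S}$ is the fraction of examples with margin at most $\gamma$. Put
$$\operatorname{Var}_m(\lambda,\nu)=\mathbb E_{T,\tilde T\sim\nu^m}\,\mathcal W_1\big(\lambda_\sharp\nu_T,\lambda_\sharp\nu_{\tilde T}\big),$$
where $\nu_T$ is the empirical distribution of $T$. The Wasserstein distance here is the least average distance in a perfect matching of $\lambda(T)$ with $\lambda(\tilde T)$.

For $\phi=f\circ\lambda$, Theorem 5.1 of Li et al. (2025) states that, with probability at least $1-\delta$,
$$R_\mu\le\hat R_{\gamma,\mathcal S}+\mathcal T+\sqrt{\frac{\ln(1/\delta)}{2m}},\qquad \mathcal T=\frac{\operatorname{Lip}(g)\operatorname{Lip}(f)}{\gamma}\,\mathbb E_y\operatorname{Var}_{m_y}(\lambda,\mu_y). \tag{$\dagger$}$$
The bound is vacuous when the *transport term* $\mathcal T$ is at least 1. In their experiments, Li et al. estimate $\operatorname{Lip}(f)$ by its value on the training graphs. We write $\hat{\mathcal T}\le\mathcal T$ for the term obtained with this estimate.

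## 4 Hard Tasks: Key Properties

We encode binary words as graphs in such a way that the words of a coset give isomorphic graphs, while message passing can still recognize words near a given coset. The proofs are in Appendix A.

Write $|z|$ for Hamming weight and $\mathbf 1$ for an all-ones word. Fix an even integer $q\ge100$ and an integer $L\ge1$, and put $N=q^L$.

**Lemma 4.1.** *There is a linear code $C\subseteq\mathbb F_2^q$ such that all words of $\mathbf 1+C$ and all nonzero words of $C^\perp$ have weight greater than $q/10$.*

Let $\bar C=C\cup(\mathbf 1+C)$, and let $\pi:\bar C\to\mathbb F_2$ be the linear map with kernel $C$. Index the coordinates of $\mathbb F_2^N$ by the words $w\in[q]^L$, and write $w_{>j}=(w_{j+1},\dots,w_L)$.

For $z\in\mathbb F_2^N$, the graph $G_z$ has vertices $(j,w,c)$ with $0\le j\le L$, $w\in[q]^L$ and $c\in\bar C$. We call $j$ the *level*. There are two kinds of edges.

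- For $1\le j\le L$, join $(j,w,c)$ to $(j-1,w',c')$ if $w,w'$ agree outside coordinate $j$ and $\pi(c')=c_{w'_j}$.
- For $j\in\{0,L\}$, join $(j,w,c)$ to $(j,w',c')$ if $w,w'$ agree outside coordinate 1 and $w_1+w'_1$ is odd.

The feature of $(j,w,c)$ is $(j,w_{>j},b)$, where
$$b=\begin{cases}\pi(c)+z_w&j=0,\\0&0<j<L,\\\pi(c)&j=L.\end{cases}$$

Since $\mathbf 1\in\bar C$, each coordinate is balanced on $\bar C$, as is $\pi$. A vertex therefore has $q|\bar C|/2$ neighbors in each adjacent level. Edges of the second kind supply the same number at levels 0 and $L$. So $G_z$ is $q|\bar C|$-regular and has at most $(L+1)q^L2^q$ vertices. Only its features at level 0 depend on $z$.

**Lemma 4.2.** *There is a linear code $\mathcal C\subseteq\mathbb F_2^N$ such that $G_z\cong G_{z+u}$ for all $z$ and all $u\in\mathcal C$, and every word of odd weight in $\mathcal C^\perp$ has weight at least $(q/10)^L$.*

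Fix $\varepsilon\in(0,1/6]$ and set
$$\gamma=\frac{40^{-L}}{8(L+1)},\qquad r=\frac{\varepsilon\gamma N(L+1)}2,\qquad p=\frac r{4N},\qquad \beta=2p\Big(\frac q{10}\Big)^L=\frac{\varepsilon}{32}\Big(\frac q{400}\Big)^L. \tag{2}$$
Let $e\in\mathbb F_2^N$ have independent Bernoulli($p$) entries, conditioned on $|e|\le r$. For a *prototype* $x\in\mathbb F_2^N$, the task $\mu^x$ has two equally likely classes:
$$\mu_1^x=\text{the law of }G_{x+e},\qquad\mu_2^x=\text{the law of }G_{x+\mathbf 1+e}.$$

**Proposition 4.3.** *The following hold for every prototype $x$.*

1. *Every non-expansive MPNN maps each class of $\mu^x$ to a set of diameter at most $\varepsilon\gamma$.*
2. *There is a non-expansive MPNN $\phi_x$, with $L$ piecewise linear layers of width at most $2^q+qL+2$, that equals $2\gamma$ on class 1 and $-2\gamma$ on class 2.*
3. *With probability at least $1-\delta$, all non-expansive classifiers simultaneously satisfy $R_{\mu^x}\le\hat R_{\gamma,\mathcal S}+\sqrt{\ln(2/\delta)/(2m)}$.*

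## 5 Generalization Analysis

We now show that a fixed $\ell_1$-encoder fails to detect this structure for almost every prototype. The proofs are in Appendix B.

### 5.1 Lower bound

**Theorem 5.1.** *Let $\delta\in(0,1)$ and $J=\lceil32\ln(4/\delta)\rceil$. For every $\ell_1$-encoder $\lambda$, all but a fraction $8(N+1)^2e^{-\beta}$ of the prototypes $x$ have the following property. If*
$$3J\le m\le\frac1{96}\exp\Big(\frac{\beta}{1280J}\Big), \tag{3}$$
*then with probability at least $1-\delta$ over $\mathcal S\sim(\mu^x)^m$, every classifier $(\phi,g)$ with $\lambda\sqsubseteq\phi$ satisfies:*

1. *if $\hat R_{\gamma,\mathcal S}=0$, then $\mathcal T\ge\hat{\mathcal T}\ge6/5$;*
2. *if the classifier is non-expansive and $\hat R_{\gamma,\mathcal S}<1/3$, then $\mathcal T\ge\hat{\mathcal T}\ge1$.*

*Statement 1 also holds with any other positive margin parameter in place of $\gamma$.*

Statement 1 places no restriction on the architecture of $\phi$. The encoder $\lambda$ may be a complete graph invariant, although by Proposition 4.3 the task needs no expressivity beyond 1-WL.

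### 5.2 Concentration and separation

A useful instance of $(\dagger)$ needs classes whose $k$-variance is small compared with the distance between them. We rule this out in three steps.

By Lemma 4.2, $\lambda$ induces a pseudometric $d$ on the quotient $Q=\mathbb F_2^N/\mathcal C$, and we view the classes as distributions on $Q$. Let $\nu_x$ be the difference between the laws of $x+e$ and $x+\mathbf 1+e$ on $Q$, where $e$ is *not* conditioned on $|e|\le r$. For a signed measure $\nu$ and $t\ge0$, put
$$\|\nu\|_t^2=\sum_{a,b\in Q}\nu(a)\nu(b)\,e^{-t\,d(a,b)}.$$
For $\nu=\nu_x$, this is a squared maximum mean discrepancy (Gretton et al., 2012). An encoder may use a different scale near each prototype, so we need to control all values of $t$ together.

**Proposition 5.2.** *For every $\ell_1$-encoder and uniformly random $x$,*
$$\mathbb E_x\sup_{t\ge0}\|\nu_x\|_t^2\le8(N+1)^2e^{-2\beta}.$$

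Say that $\lambda$ is *blind to $x$* if $\sup_t\|\nu_x\|_t\le e^{-\beta/2}$. By Markov's inequality, this holds for all but a fraction $8(N+1)^2e^{-\beta}$ of the prototypes. For $O\subseteq Q$, let $B(O,\rho)$ be the set of points at distance at most $\rho$ from $O$.

**Proposition 5.3.** *Suppose that $\lambda$ is blind to $x$. For every $J\ge1$, every set $O$ of at most $J$ points, every $\rho\ge0$ and $\{y,y'\}=\{1,2\}$,*
$$\mu_y^x\big(B(O,\rho)\big)\le\mu_{y'}^x\big(B(O,\tfrac54\rho)\big)+6J\,e^{-\beta/(1280J)}.$$

Thus a sample large enough to contain close pairs within a class also contains close pairs across the classes.

**Proposition 5.4.** *Suppose that $\lambda$ is blind to $x$ and that (3) holds. With probability at least $1-4e^{-J/32}$, we have $m_1,m_2\ge m/3$, and the sample contains graphs $G,H$ of different classes with*
$$d\big(\lambda(G),\lambda(H)\big)\le\tfrac53\min_y\operatorname{Var}_{m_y}(\lambda,\mu_y^x).$$

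A classifier must change its score by about $2\gamma$ between these two graphs, which gives Theorem 5.1.

### 5.3 Sharper inequalities

The loss does not come from using the $k$-variance to estimate a generalization gap. The Lipschitz functions of $\lambda$ do overfit.

**Proposition 5.5.** *Suppose that $\lambda$ is blind to $x$ and that $\phi_x=f\circ\lambda$. For every sample of size $m$ from $\mu^x$, there is a real function $\tilde f$ with $\operatorname{Lip}(\tilde f)\le\operatorname{Lip}(f)$ such that the score $\tilde f\circ\lambda$ has*
$$\hat R_{\gamma,\mathcal S}=0\qquad\text{and}\qquad R_{\mu^x}\ge\tfrac12-3m\,e^{-\beta/1280}.$$

Consider any bound that is valid for trained models and sees the model only through its empirical margin loss and an upper bound on its Lipschitz constant relative to $\lambda$. While $m\ll e^{\beta/1280}$, it cannot certify a risk appreciably below $1/2$ for $\phi_x$, whose risk is zero.

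**Remarks.** Some restriction on the geometry of $\lambda$ is necessary. Define
$$d_*(G,H)=\sup_\phi\|\phi(G)-\phi(H)\|,$$
with the supremum over non-expansive MPNNs. Using this pseudometric in $(\dagger)$ gives $\operatorname{Lip}(f)\le1$ and, by Proposition 4.3, $\mathcal T\le\varepsilon$ for every non-expansive classifier. Informally, each prototype needs its own network. The pseudometric $d_*$ takes a maximum over all of them, whereas (1) can only add up contributions.

## 6 Case Studies

We specialize the parameters in three settings. Throughout, $\varepsilon$ and $\delta$ are fixed and $m_0=3\lceil32\ln(4/\delta)\rceil$. The proofs are in Appendix C.

**Bounded degree.** Each encoder escapes Theorem 5.1 on an exponentially small fraction of the prototypes. A single task therefore defeats a large collection of encoders, even if one may choose among them with full knowledge of the task.

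**Corollary 6.1.** *For every $\eta\in(0,1)$ there is a degree $\Delta$ such that the following holds for all large $n$. For every set $\Lambda$ of at most $\exp(n^{1-\eta})$ $\ell_1$-encoders, there is a task on $\Delta$-regular graphs with at most $n$ vertices such that:*

- *Proposition 4.3 holds with $\gamma\ge n^{-\eta}$ and with a network of depth and width $O(\log n)$;*
- *the conclusions of Theorem 5.1 hold for each $\lambda\in\Lambda$ and each $m$ with $m_0\le m\le\exp(n^{1-\eta})$.*

Both exponents are optimal up to $\eta$. Let $M$ be the number of isomorphism classes of graphs with at most $n$ vertices, degree at most $\Delta$, and features in an alphabet of size $n$. These include the graphs above, and $M=\exp(O(n\log n))$.

**Proposition 6.2.** *On these graphs, the following hold for all non-expansive classifiers and each $\gamma\in(0,1]$, provided $m_1,m_2\ge1$.*

1. *A single $\ell_1$-encoder gives $\mathcal T\le\gamma^{-1}\sqrt{M/(2\min_ym_y)}$ on every task.*
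2. *There is a set of at most $M^2$ $\ell_1$-encoders with this property: whenever the classes have $d_*$-diameter at most $\varepsilon\gamma$ and are more than $\varepsilon\gamma$ apart, one of the encoders gives $\mathcal T\le2\varepsilon$.*

**Fixed depth.** With a constant number of layers, the margin is independent of $n$. Two layers already give a superpolynomial lower bound.

**Corollary 6.3.** *For every $L\ge1$ there is $\kappa>0$ such that the following holds for all large $n$. For every set $\Lambda$ of at most $\exp(\kappa\log^Ln)$ $\ell_1$-encoders, there is a task on graphs with at most $n$ vertices that satisfies Proposition 4.3 with $L$ layers and $\gamma=40^{-L}/(8(L+1))$. On this task, the conclusions of Theorem 5.1 hold for each $\lambda\in\Lambda$ and each $m$ with $m_0\le m\le\exp(\kappa\log^Ln)$.*

**Other architectures.** Our graphs are regular, so sum, mean and degree-normalized aggregation agree on them up to scale. The network $\phi_x$ uses a growing feature alphabet and is non-expansive in the maximum norm. Neither choice causes the barrier.

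**Proposition 6.4.**

1. *Corollary 6.1 holds with a feature alphabet whose size depends only on $\eta$.*
2. *If instead the separating network must be non-expansive in Euclidean norms, with general Lipschitz layers, then Corollary 6.1 holds for $\eta<1/2$ with $n^{1/2-\eta}$ in place of $n^{1-\eta}$ and with $\gamma\ge n^{-1/2-\eta}$.*

## 7 Conclusion and limitations

A bounding encoder can match or exceed the distinguishing power of a class of networks and still lose the geometry that makes them generalize. On graphs of bounded degree, every $\ell_1$-encoder needs $\exp(n^{1-\eta})$ samples to certify some task that the networks learn from constantly many. In the worst case, adding expressivity cannot improve the exponent obtained by counting graphs. Avoiding the barrier within $(\dagger)$ requires either a metric that does not embed in $\ell_1$ or an encoder that carries substantial information about the task, for example one trained on separate data.

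Our results are asymptotic, and the constants are large. They do not contradict the correlations that Li et al. report on benchmark data. For arbitrary architectures, Theorem 5.1 assumes zero empirical margin loss. We do not know whether Corollary 6.3 or the exponent $1/2$ in Proposition 6.4 is optimal.

## References

- A. Andoni, P. Indyk, R. Krauthgamer. Earth mover distance over high-dimensional spaces. SODA, 2008.
- A. Andoni, R. Krauthgamer. The computational hardness of estimating edit distance. *SIAM J. Comput.*, 2010.
- M. Balog, B. Lakshminarayanan, Z. Ghahramani, D. Roy, Y. W. Teh. The Mondrian kernel. UAI, 2016.
- P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. NeurIPS, 2021.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. ICML, 2022.
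- C.-Y. Chuang, S. Jegelka. Tree mover's distance: bridging graph metrics and stability of graph neural networks. NeurIPS, 2022.
- C.-Y. Chuang, Y. Mroueh, K. Greenewald, A. Torralba, S. Jegelka. Measuring generalization with optimal transport. NeurIPS, 2021.
- Y. Davidson, N. Dym. On the Hölder stability of multiset and graph neural networks. ICLR, 2025.
- M. Deza, M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.
- B. Franks, C. Morris, A. Velingker, F. Geerts. Weisfeiler-Leman at the margin: when more expressivity matters. ICML, 2024.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.
- S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- E. Knill, R. Laflamme. Concatenated quantum codes. Preprint, 1996.
- R. Levie. A graphon-signal analysis of graph neural networks. NeurIPS, 2023.
- A. Lewko, M. Lewko. Estimates for the square variation of partial sums of Fourier series and their rearrangements. *J. Funct. Anal.*, 2012.
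- S. Li, F. Geerts, D. Kim, Q. Wang. Towards bridging generalization and expressivity of graph neural networks. ICLR, 2025. arXiv:2410.10051.
- S. Maskey, R. Paolino, F. Jogl, G. Kutyniok, J. Lutzeyer. Graph representational learning: when does more expressivity hurt generalization? ICLR, 2026. arXiv:2505.11298.
- C. Morris, F. Geerts, J. Tönshoff, M. Grohe. WL meet VC. ICML, 2023.
- V. Nagarajan, J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. NeurIPS, 2019.
- OpenAI. Tree constructions for the $\ell_1$ distortion of binary edit distance. Preprint, github.com/openai/math, 2026.
- M. Park et al. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.
- D. Poulin. Optimal and efficient decoding of concatenated quantum block codes. *Phys. Rev. A*, 2006.
- J. Solomon, K. Greenewald, H. Nagaraja. $k$-variance: a clustered notion of variance. *SIAM J. Math. Data Sci.*, 2022.
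- Y. Sverdlov, Y. Davidson, N. Dym, T. Amir. FSW-GNN: a bi-Lipschitz WL-equivalent graph neural network. Preprint, 2024.
- A. Vasileiou, B. Finkelshtein, F. Geerts, R. Levie, C. Morris. Covered forest: fine-grained generalization analysis of graph neural networks. ICML, 2025.

## A Proofs of Section 4

**Proof of Lemma 4.1.** Let $C$ be the span of $q/2$ independent uniform vectors. Call a word *light* if its weight is at most $q/10$. The binary entropy of $1/10$ is below $0.47$, so there are at most $2^{0.47q}$ light words.

Each nonzero word lies in $C^\perp$ with probability $2^{-q/2}$. Each nonempty sum $c$ of generators is uniform, so $\mathbf 1+c$ is light with probability at most $2^{-0.53q}$. The word $\mathbf 1$ is not light. The total failure probability is at most $2\cdot2^{-0.03q}<1$. ∎

**Proof of Lemma 4.2.** For a word $v$ over $[q]$, let $iv$ denote $v$ with $i$ prepended. A *gauge* is a family of elements $\tau_v\in\bar C$, indexed by the words of length at most $L$, such that
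$$\pi(\tau_\emptyset)=0,\qquad\pi(\tau_{iv})=(\tau_v)_i\quad\text{for all }i\in[q]\text{ and all }v\text{ of length less than }L.$$
Its *leaf word* is $u=(\pi(\tau_w))_{w\in[q]^L}$. The leaf words form a linear code $\mathcal C=\mathcal C_L$.

Consider the bijection $(j,w,c)\mapsto(j,w,c+\tau_{w_{>j}})$. For a pair as in the first edge rule, put $v=w_{>j}$ and $i=w'_j$. The bijection adds $\pi(\tau_{iv})=(\tau_v)_i$ to both sides of the condition $\pi(c')=c_i$. The second edge rule does not involve $c$ or $c'$. The value $\pi(c)$ is unchanged at level $L$ and changes by $u_w$ at level 0. So the bijection is an isomorphism from $G_z$ to $G_{z+u}$.

We prove the weight bound by induction, starting from the trivial case $L=0$. Let $\xi\in\mathcal C_L^\perp$ have odd weight. Split it into blocks $\xi^1,\dots,\xi^q$ according to the last letter of $w$. The code $\mathcal C_L$ contains the following words.

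- Any word that lies in $\mathcal C_{L-1}$ on one block and vanishes elsewhere. Take $\tau_\emptyset=0$ and use a gauge of depth $L-1$ on that block.
- For each $c\in C$, the word equal to $c_i\mathbf 1$ on block $i$. Take $\tau_\emptyset=c$, and $\tau_v=c_i\mathbf 1$ for all $v$ ending in $i$.

By the first item, each $\xi^i$ lies in $\mathcal C_{L-1}^\perp$. By the second, the vector of block parities lies in $C^\perp$. This vector is nonzero because $|\xi|$ is odd. Hence more than $q/10$ blocks have odd weight, and each of them has weight at least $(q/10)^{L-1}$. ∎

**Proof of Proposition 4.3.**

*Statement 1.* Run a non-expansive MPNN on $G_z$ and $G_{z'}$. Let $D_\ell$ be the distance between the two states of a vertex after $\ell$ layers, averaged over the vertices. Then $D_0\le|z+z'|/(N(L+1))$. The graphs have the same edges and are regular, so
$$D_\ell\le\tfrac12D_{\ell-1}+\tfrac12D_{\ell-1}=D_{\ell-1}.$$
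The outputs therefore differ by at most $D_0$. Within a class, $|z+z'|\le2r$, which gives $D_0\le\varepsilon\gamma$.

*Statement 2.* We first define a decoder. For $s\in\mathbb R^q$, put
$$F(s)=\frac1{2q}\Big(\max_{c\in C}\sum_i(-1)^{c_i}s_i-\max_{c\in\mathbf 1+C}\sum_i(-1)^{c_i}s_i\Big).$$
Let $\theta>1/10$ be the minimum weight of $\mathbf 1+C$ divided by $q$. For $c\in\bar C$ and $t\in\mathbb R$,
$$|F(s)-F(s')|\le\frac1q\sum_i|s_i-s'_i|,\qquad F\big(((-1)^{c_i}s_i)_i\big)=(-1)^{\pi(c)}F(s),\qquad F(t,\dots,t)=\theta t. \tag{4}$$
The first relation holds because each maximum is 1-Lipschitz in $\ell_1$. The second holds because adding $c$ preserves or exchanges the two cosets, according to $\pi(c)$. The third is immediate for $t\ge0$, and follows for $t<0$ from the second with $c=\mathbf 1$.

On input $G_z$, define $\sigma_w=(-1)^{z_w+x_w}$ for $w\in[q]^L$, and $\sigma_v=F(\sigma_{1v},\dots,\sigma_{qv})$ for shorter words. All these numbers lie in $[-1,1]$. By (4), $\sigma_\emptyset$ equals $\theta^L$ for $z=x$ and $-\theta^L$ for $z=x+\mathbf 1$. Flipping at most $r$ bits changes it by at most $2r/N\le10^{-L}/2$. Thus
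$$\sigma_\emptyset\ge10^{-L}/2\ \text{ on class 1},\qquad\sigma_\emptyset\le-10^{-L}/2\ \text{ on class 2}. \tag{5}$$

We next implement the decoder. The *role* $\omega$ of $(j,w,c)$ is $(j,w_{j+1})$ if $j<L$, and $(L,\pi(c))$ if $j=L$. It is determined by the feature. Let $\mathbf e_\omega$ be its one-hot encoding, and define $\chi_\omega\in\{\pm1\}^{\bar C}$ by
$$\chi_{(j,i)}(c')=(-1)^{c'_i}\quad(j<L),\qquad\chi_{(L,b)}(c')=(-1)^b.$$
Use the maximum norm and put $a_\ell=4^{-\ell}/2$. We arrange that the state of $(j,w,c)$ after $\ell$ layers is $a_\ell(\mathbf e_\omega,\mathbf s)$, where
$$\mathbf s=\begin{cases}(-1)^{\pi(c)}\,\sigma_{w_{>\ell}}\,\chi_\omega&j=\ell,\\0&j\ne\ell.\end{cases} \tag{6}$$
For $\ell=0$ this is a function of the feature, since $(-1)^{\pi(c)}\sigma_w=(-1)^{b+x_w}$. The initial states have norm $1/2$, so their diameter is at most 1.

Let $\bar{\mathbf s}$ be the mean of the neighbors' vectors $\mathbf s$ after $\ell-1$ layers. Layer $\ell$ keeps the role. At level $\ell$ it sets
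$$\mathbf s=\Big(\max_{c'\in C}\bar{\mathbf s}(c')-\max_{c'\in\mathbf 1+C}\bar{\mathbf s}(c')\Big)\chi_\omega,$$
and at other levels it sets $\mathbf s=0$. To check (6), take a vertex $(\ell,w,c)$ and put $v=w_{>\ell}$. For each $i$, a fraction $1/(2q)$ of its neighbors lie at level $\ell-1$ and have $w'_\ell=i$. All of these have $\pi$-value $c_i$. Hence
$$\bar{\mathbf s}(c')=\frac1{2q}\sum_i(-1)^{c'_i}(-1)^{c_i}\sigma_{iv}.$$
By (4), the difference of maxima is $(-1)^{\pi(c)}\sigma_v$, as required.

This update is non-expansive on the finitely many inputs that occur in the graphs $G_z$.

- If two inputs have different roles, their first arguments differ by at least $a_{\ell-1}$. The outputs differ by at most $2a_\ell=a_{\ell-1}/2$.
- If the roles agree, the outputs differ by at most $2a_\ell\|\bar{\mathbf s}-\bar{\mathbf s}'\|_\infty$. This is at most half the distance between the second arguments.

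Extend each output coordinate $U$ to all inputs by McShane's formula $u\mapsto\min_{u'}\big(U(u')+\operatorname{dist}(u,u')\big)$. Here $u'$ ranges over the inputs that occur, and $\operatorname{dist}$ is half the sum of the distances in the two arguments. The extension is piecewise linear and non-expansive.

After $L$ layers, each coordinate of $\mathbf s$ equals $\sigma_\emptyset$ at level $L$ and 0 elsewhere. The corresponding coordinate of the mean state is $a_L\sigma_\emptyset/(L+1)$. By (5), it is at least $2\gamma$ on class 1 and at most $-2\gamma$ on class 2. The readout clips it to $[-2\gamma,2\gamma]$.

*Statement 3.* Call a class *bad* for a non-expansive classifier if it contains a graph of margin at most 0. By statement 1, all graphs of a bad class have margin at most $\varepsilon\gamma\le\gamma$. Therefore
$$R_{\mu^x}-\hat R_{\gamma,\mathcal S}\le\sum_{y\text{ bad}}\Big(\frac12-\frac{m_y}m\Big)\le\Big|\frac{m_1}m-\frac12\Big|.$$
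The right side does not depend on the classifier, and Hoeffding's inequality bounds it as claimed. ∎

## B Proofs and details of Section 5

**Random partitions.** Write $d$ on $Q$ in the form (1). Give each set $A$ with $w_A>0$ an independent exponential clock of rate $w_A$. Let $\mathcal P_t$ be the partition of $Q$ generated by the sets whose clocks have rung by time $t$. These partitions become finer as $t$ grows. Points $a,b$ share a cell of $\mathcal P_t$ with probability $e^{-t\,d(a,b)}$. Consequently
$$\|\nu\|_t^2=\mathbb E\sum_{P\in\mathcal P_t}\nu(P)^2. \tag{7}$$

**Proof of Proposition 5.2.** First fix a set $I\subseteq Q$. Expand the indicator of its preimage in $\mathbb F_2^N$ as
$$h(z)=\sum_\xi\hat h(\xi)(-1)^{\xi\cdot z}.$$
Since $h$ is invariant under $\mathcal C$, the coefficients vanish outside $\mathcal C^\perp$. Noise multiplies the character $\xi$ by $(1-2p)^{|\xi|}$, and adding $\mathbf 1$ multiplies it by $(-1)^{|\xi|}$. Thus
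$$\nu_x(I)=2\sum_{\xi\in\mathcal C^\perp,\ |\xi|\text{ odd}}\hat h(\xi)(1-2p)^{|\xi|}(-1)^{\xi\cdot x}.$$
By Lemma 4.2, every term has $(1-2p)^{|\xi|}\le e^{-\beta}$. Parseval's identity gives
$$\mathbb E_x\,\nu_x(I)^2\le4e^{-2\beta}\,\frac{|I|}{|Q|}. \tag{8}$$

Now fix the clocks. The partitions are nested, so $Q$ can be ordered in such a way that every cell of every $\mathcal P_t$ is an interval. The order does not depend on $x$. The size of $Q$ is a power of two and at most $2^N$, so the dyadic intervals of this order form at most $N+1$ partitions of $Q$.

Each interval is a disjoint union of dyadic intervals, with at most two of each length. Disjoint cells use different dyadic intervals. By Cauchy–Schwarz,
$$\sup_t\sum_{P\in\mathcal P_t}\nu_x(P)^2\le2(N+1)\sum_{I\text{ dyadic}}\nu_x(I)^2.$$
By (8), the average of the right side over $x$ is at most $8(N+1)^2e^{-2\beta}$. Finally, average over the clocks. The claim follows from (7), since a supremum of expectations is at most the expectation of the supremum. ∎

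**Proof of Proposition 5.3.** We first show that, for any points $o_i\in Q$ and numbers $t_i\ge0$,
$$\Big|\sum_a\nu_x(a)\prod_ie^{-t_i\,d(a,o_i)}\Big|\le\|\nu_x\|_{\sum_it_i}\le e^{-\beta/2}. \tag{9}$$
Take independent partitions with the laws of the $\mathcal P_{t_i}$. Let $P$ be the intersection, over $i$, of the cell of the $i$-th partition that contains $o_i$. The sum in (9) equals $\mathbb E\,\nu_x(P)$. The set $P$ is either empty or a cell of the common refinement, in which $a,b$ share a cell with probability $e^{-(\sum_it_i)d(a,b)}$. As in (7), it follows that $\mathbb E\,\nu_x(P)^2\le\|\nu_x\|_{\sum_it_i}^2$. This proves (9).

Since $Q$ is finite, the case $\rho=0$ follows from the case of small positive $\rho$. So assume $\rho>0$. Put $K=\lfloor\beta/(4J)\rfloor$ and $\alpha=e^{-K/320}$, and consider the polynomial
$$A(u)=\sum_{i<0.327K}\binom Ki u^i(1-u)^{K-i}.$$
It maps $[0,1]$ into $[0,1]$, and the absolute values of its coefficients sum to at most $3^K$. Both $e^{-1}-0.327$ and $0.327-e^{-5/4}$ exceed $0.04$. Hoeffding's inequality therefore gives
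$$A(u)\le\alpha\ \text{ on }[e^{-1},1],\qquad A(u)\ge1-\alpha\ \text{ on }[0,e^{-5/4}].$$

Define $h(a)=\prod_{o\in O}A\big(e^{-d(a,o)/\rho}\big)$. Then
$$\mathbb 1_{B(O,\rho)}-\alpha\ \le\ 1-h\ \le\ \mathbb 1_{B(O,5\rho/4)}+J\alpha. \tag{10}$$
Expanding $h$ into monomials and applying (9) to each gives
$$\Big|\sum_a\nu_x(a)h(a)\Big|\le3^{KJ}e^{-\beta/2}\le e^{-\beta/5}.$$

It remains to account for the conditioning. Since $r=4pN$, the Chernoff bound gives
$$\Pr(|e|>r)\le(e^3/4^4)^{pN}\le e^{-2pN}\le e^{-\beta}.$$
Each class is thus within total variation distance $e^{-\beta}$ of its unconditioned version. Together with (10), this yields
$$\mu_y^x(B(O,\rho))-\mu_{y'}^x(B(O,\tfrac54\rho))\le(J+1)\alpha+e^{-\beta/5}+2e^{-\beta}.$$
As $\alpha\le1.01\,e^{-\beta/(1280J)}$, the right side is at most $6J\,e^{-\beta/(1280J)}$. ∎

**Proof of Proposition 5.4.** By Hoeffding's inequality, $m_1,m_2\in[m/3,2m/3]$ except with probability $2e^{-m/18}$. Condition on class labels for which this holds. The argument is symmetric in the classes, so assume that class 1 attains the minimum. Put
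$$V=\operatorname{Var}_{m_1}(\lambda,\mu_1^x),\qquad\rho=4V/3.$$

Let $T$ be the training sample of class 1 and let $\tilde T$ be an independent copy. Let $Y$ be the largest size of a matching between $T$ and $\tilde T$ that uses only pairs at distance at most $\rho$. By Markov's inequality, the expected fraction of pairs longer than $\rho$ in an optimal perfect matching is at most $3/4$. If $V=0$, this fraction is zero. Hence $\mathbb EY\ge m_1/4$.

Changing one point of $T$ changes $\mathbb E[Y\mid T]$ by at most 1. By McDiarmid's inequality, $\mathbb E[Y\mid T]\ge m_1/8$ except with probability $e^{-m_1/32}$. Every matched point of $\tilde T$ lies in $B(T,\rho)$, so on this event
$$\mu_1^x(B(T,\rho))\ge1/8.$$

Assign each point of $B(T,\rho)$ to one of the $m_1$ balls that contains it, and keep the $J\le m_1$ centers that receive the most mass. They form a set $O\subseteq T$ with $\mu_1^x(B(O,\rho))\ge J/(8m_1)$. By Proposition 5.3 and (3),
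$$\mu_2^x\big(B(O,\tfrac53V)\big)\ge\frac J{8m_1}-\frac{6J}{96m}\ge\frac J{16m_1}.$$
The training sample of class 2 is independent of $T$. It misses this set with probability at most $e^{-Jm_2/(16m_1)}\le e^{-J/32}$. Since $m\ge3J$, the three failure probabilities sum to at most $4e^{-J/32}$. ∎

**Proof of Theorem 5.1.** By Proposition 5.2, $\lambda$ is blind to all but the stated fraction of prototypes. Fix such an $x$. The event of Proposition 5.4 has probability at least $1-\delta$ and does not depend on the classifier. Let $G,H$ be the training graphs it provides, and let $V$ be the smaller of the two variances.

Suppose that both graphs have margin greater than some $\gamma'>0$. Their scores then differ by more than $2\gamma'$. Since $\lambda\sqsubseteq\phi$, we have $0<d(\lambda(G),\lambda(H))\le5V/3$. It follows that
$$\hat{\mathcal T}\ge\frac{2\gamma'}{d(\lambda(G),\lambda(H))}\cdot\frac V\gamma\ge\frac65\cdot\frac{\gamma'}\gamma.$$

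For statement 1, take $\gamma'=\gamma$. This argument does not use the value of $\gamma$.

For statement 2, each class makes up at least a third of the sample, so each contains a training graph of margin greater than $\gamma$. By Proposition 4.3(1), all graphs of both classes have margin greater than $(1-\varepsilon)\gamma\ge5\gamma/6$. Take $\gamma'=5\gamma/6$. ∎

**Proof of Proposition 5.5.** Let $S$ be the least distance between the supports of the two classes under $\lambda$. Since $\phi_x=f\circ\lambda$ takes the values $\pm2\gamma$ on them, $S>0$ and $\operatorname{Lip}(f)\ge4\gamma/S$. Let $T_2$ be the training sample of class 2, and define
$$\tilde f(a)=\min\Big\{2\gamma,\ -2\gamma+\frac{4\gamma}S\operatorname{dist}\big(a,\lambda(T_2)\big)\Big\}.$$
This function is $(4\gamma/S)$-Lipschitz. It equals $2\gamma$ on class 1 and $-2\gamma$ on $T_2$, so its empirical margin loss is zero.

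For $o\in T_2$, the ball $B(o,5S/8)$ misses class 1. Proposition 5.3 with $J=1$ therefore gives $\mu_2^x(B(o,S/2))\le6e^{-\beta/1280}$. Outside these at most $m$ balls, $\tilde f$ is positive and misclassifies class 2. The risk is thus at least $\frac12(1-6me^{-\beta/1280})$. ∎

## C Proofs of Section 6

**Proof of Corollary 6.1.** Choose an even $q$ with $q^{\eta/2}\ge400$, and let $L$ be the largest integer with $(L+1)q^L2^q\le n$. Then $L=O(\log n)$, $N=n^{1-o(1)}$, and the degree $\Delta=q|\bar C|$ is constant. By (2),
$$\beta\ge\frac{\varepsilon}{32}N^{1-\eta/2},\qquad\gamma\ge\frac{N^{-\eta/2}}{8(L+1)}.$$
For large $n$, we get $\gamma\ge n^{-\eta}$, and (3) holds throughout the stated range of $m$. Moreover $|\Lambda|\cdot8(N+1)^2e^{-\beta}<1$. Some prototype therefore satisfies Theorem 5.1 for all $\lambda\in\Lambda$. ∎

**Proof of Proposition 6.2.** For statement 1, give the isomorphism classes the discrete metric. Non-expansive networks have output diameter at most 1, so $\operatorname{Lip}(f)\le1$. The Wasserstein distance is now total variation, and
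$$\operatorname{Var}_m(\lambda,\nu)\le\frac12\sum_G\sqrt{\frac{2\nu(G)}m}\le\sqrt{\frac M{2m}}.$$

For statement 2, associate a partition of the isomorphism classes with each pair $(G_1,G_2)$. The first part is the closed $d_*$-ball of radius $\varepsilon\gamma$ around $G_1$. The second is the corresponding ball around $G_2$, with the first part removed. All other parts are singletons. Give distinct isomorphism classes distance $2\varepsilon\gamma$ within a part and distance 1 across parts.

This metric is a nonnegative combination of two partition metrics, so it has the form (1). It dominates $d_*$, so $\operatorname{Lip}(f)\le1$. If $G_y$ is chosen in class $y$, then class $y$ lies in part $y$, and its variance is at most $2\varepsilon\gamma$. ∎

**Proof of Corollary 6.3.** Take $q=2\lfloor(\log_2n)/4\rfloor$. For large $n$, the graphs have at most $n$ vertices, and both $N$ and $\beta$ are $\Theta(\log^Ln)$. For small enough $\kappa$, condition (3) and the union bound over $\Lambda$ hold as in Corollary 6.1. ∎

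**Proof of Proposition 6.4.** In both cases we construct a separating network with a smaller $\gamma$, and define $r,p,\beta$ from this $\gamma$ as in (2). Then (5) still holds, and the other proofs are unchanged.

*Statement 1.* Put $w_i=*$ for $i>L$, and replace the feature $(j,w_{>j},b)$ by $(j\bmod3,w_{j+1},b)$. There are at most $6(q+1)$ such features, and Lemma 4.2 still holds. We recover the original features with $L$ extra layers.

After $\ell$ of these layers, the *name* of a vertex is $(j\bmod3,w_{j+1},\dots,w_{j+1+\ell})$, and its state is $4^{-\ell}(\mathbf e_{\text{name}},b)$. If $w_{j+1}=*$, the next name is obtained by appending $*$. Otherwise, the neighbors at level $j+1$ form half of the neighborhood and share one name. They are the only neighbors with residue $j+1$, and their name supplies the next letter.

Suppose two inputs that occur give different outputs. Then either their first arguments differ by $4^{-\ell}$, or their second arguments differ by at least $4^{-\ell}/2$. The outputs differ by $4^{-\ell-1}$, so the update is non-expansive and extends as before.

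After $L$ layers, the name and the bit $b$ determine the original feature. Let the last extra layer output $4^{-L}$ times the initial state of $\phi_x$ for that feature. These outputs also have diameter at most $4^{-L}$, so the layer remains non-expansive. Then run $\phi_x$ with all states scaled by $4^{-L}$. This multiplies $\gamma$ and $\beta$ by $4^{-L}$, and the proof of Corollary 6.1 applies with $q^{\eta/2}\ge1600$.

*Statement 2.* In (6), take $\mathbf s\in\mathbb R^q$, with $\chi_{(j,i)}$ the $i$-th unit vector and $\chi_{(L,b)}$ equal to $(-1)^b$ times the first unit vector. Put $a_\ell=(4\sqrt q)^{-\ell}/4$. At level $\ell$, the update sets $\mathbf s=F(2q\bar{\mathbf s})\chi_\omega$, which maintains (6). The initial states have Euclidean diameter less than 1.

By (4), the map $\bar{\mathbf s}\mapsto F(2q\bar{\mathbf s})$ is $2\sqrt q$-Lipschitz. For equal roles, the outputs therefore differ by at most half the distance between the second arguments. For different roles, the first arguments differ by at least $\sqrt2\,a_{\ell-1}$ and the outputs by at most $2\sqrt2\,a_\ell$. So the update is $\frac12$-Lipschitz for the Euclidean norm on pairs of arguments.

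Kirszbraun's theorem states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. The resulting update is non-expansive. Compared with (2), $\gamma$ and $\beta$ are multiplied by $N^{-1/2}/2$, and the proof of Corollary 6.1 gives the claim. ∎
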